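# Resilient Leader-Follower Tracking of Bounded Reference Trajectories: Entropy Sets the Long-Run Error in Large Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the W-MSR algorithm, followers can converge to a constant reference held by leaders they cannot identify, despite $F$ misbehaving agents in each neighborhood. This paper asks which moving references can be tracked, with errors measured outside a set of times of density zero. The answer depends on one number $\rho$, the resolution above which the reference has zero entropy. We combine W-MSR with a predictor that needs no model and no extra communication. On every fixed digraph where W-MSR tracks constants, it tracks every bounded reference with error at most $2\rho+\delta$, if the leaders are accurate to $\delta$ and measurements are exact. Bounded measurement noise adds a proportional, network-dependent term. No deterministic protocol serving all bounded references improves the factor 2. For a known compact shift-invariant family of references and $\delta>0$, the best worst-case error of deterministic protocols on circulant graphs of growing size is asymptotically within $2\delta$ of $\rho$. The guarantees are asymptotic in time, and the predictor's memory grows.

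## I. Introduction

In the W-MSR algorithm [2], each agent discards the most extreme values it observes and averages the rest. Usevitch and Panagou [1] showed that this rule also lets a set of leaders steer a network to a value outside the convex hull of the followers' initial states. Followers observe one scalar per neighbor and never learn who the leaders are. The tracking problem in [1] is posed for reference dynamics $x_r[t+1]=f_r(t,x_r[t])$ and solved for references that are eventually constant. Other dynamics are left open.

The exact graph condition for constant references is now known [3]. Existing results on moving references need additional resources. The observers in [4] require a known linear model. The algorithm in [5] tracks exactly, but the leaders announce their next value, and the number of communication rounds per state update must exceed the number of followers. In [6], [7] the leader has bounded speed and the error is ultimately bounded. The bound in [7] grows with the number of followers. Giving the followers higher-order linear dynamics is also risky, since fixed gains can lose stability as the network grows [8]. None of these works determines which references can be tracked.

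This paper answers that question for bounded references on fixed digraphs, ignoring a set of times of density zero. We define the *entropy radius* $\rho$ of a reference, which vanishes exactly when its topological entropy does. First, we give one follower rule whose error is at most $2\rho$ for every bounded reference when leaders and measurements are exact (Theorem 1). It uses the same observations and the same graph condition as W-MSR. Unknown almost periodic signals, square waves, chirps and their sums are therefore tracked with vanishing average error. Second, we show that no deterministic protocol serving all bounded references has a smaller factor than 2 (Theorem 2). Finally, we consider a known compact shift-invariant family of references and leaders with small but positive inaccuracy. Far from the leaders, the best error of deterministic protocols is essentially $\rho$, even with unlimited messages (Theorems 3 and 4). On circulant graphs, zero entropy is thus necessary and sufficient for the error to vanish with the leaders' inaccuracy, uniformly in the network size. To our knowledge these results are new even for $F=0$.

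Prediction of low-entropy sequences is classical [9], and regret bounds under adversarial noise are known for linear systems [10]. The difficulty here is feedback. Followers predict from each other's predictions, and the W-MSR contraction bound is exponentially weak in the network depth. Our argument therefore needs a predictor that does not amplify adversarial perturbations at all. We build one with the defensive forecasting method of Vovk, Takemura and Shafer [11]. Topological entropy is known to govern estimation over channels of limited rate [12], whereas our lower bound comes from delay. It rests on the principle that the remote past determines only the zero-entropy part of a process [13], and on Shannon's random coding argument. Theorem 4 combines the halving method [14] with certified propagation [15].

Section II states the problem. Section III contains the main results, Section IV applies them to circulant graphs, and Section V concludes.

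## II. Notation and Problem Formulation

Let $\mathcal D=(\mathcal V,\mathcal E)$ be a finite digraph, and let $\mathcal V_i$ be the set of in-neighbors of agent $i$. The digraph is *strongly $r$-robust* with respect to $S\subset\mathcal V$ if every nonempty $C\subseteq\mathcal V\setminus S$ contains an agent with at least $r$ in-neighbors outside $C$. The *$k$-circulant digraph* $C_n(1,\dots,k)$ has edges from $i$ to $i+1,\dots,i+k$ modulo $n$.

Time is $t=0,1,2,\dots$, and logarithms are to base 2. The upper density of a set of times $B$ is $\operatorname{dens}B=\limsup_{T}|B\cap[0,T)|/T$. For a real sequence $e$, define

$$\|e\|_*=\inf\{b\ge0:\ \operatorname{dens}\{t:|e[t]|>b\}=0\}.$$

If $e$ is bounded, then $\|e\|_*=0$ exactly when the time average of $|e|$ tends to zero.

### A. Problem Definition

The agents are partitioned into behaving leaders $\mathcal L$, normal followers $\mathcal N$, and misbehaving agents $\mathcal A$. The set $\mathcal A$ is *$F$-local*: $|\mathcal V_i\cap\mathcal A|\le F$ for all $i\in\mathcal N$. The reference $x_r$ is a bounded real sequence, and

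$$|x_l[t]-x_r[t]|\le\delta\qquad\forall l\in\mathcal L,\ \forall t.$$

Follower $i$ has state $x_i[t]=v_i[t]+\xi_i[t]$. The follower chooses $v_i[t]$ for $t\ge1$, and $v_i[0]$ is arbitrary. The sequence $\xi_i$ is an unknown offset or disturbance. For each $j\in\mathcal V_i$ the follower obtains a relative measurement $a_{ij}[t]$. If $j\notin\mathcal A$, then

$$|a_{ij}[t]-(x_j[t]-x_i[t])|\le\nu .$$

If $j\in\mathcal A$, then $a_{ij}[t]$ is arbitrary. We put $a_{ii}[t]=0$. The model of [1] corresponds to $\delta=\nu=0$ and $\xi_i=0$.

The W-MSR filter removes the $F$ largest positive measurements, or all positive ones if there are fewer than $F$. It treats the negative measurements symmetrically. With $\mathcal R_i[t]\ni i$ denoting the retained agents, it computes

$$z_i[t]=v_i[t]+\sum_{j\in\mathcal R_i[t]}w_{ij}[t]\,a_{ij}[t],\tag{1}$$

where the weights sum to one and satisfy $w_{ij}[t]\ge\alpha$ for some $\alpha\in(0,1)$. The W-MSR algorithm sets $v_i[t+1]=z_i[t]$.

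**Definition 1.** Let $S_0=\mathcal L$ and $S_d=S_{d-1}\cup\{i\in\mathcal N:|\mathcal V_i\cap S_{d-1}|\ge F+1\}$. The *depth* of the network is the least $D$ with $S_D=\mathcal L\cup\mathcal N$, or infinity if there is none.

Finite depth for every $F$-local set is the one-hop condition of [3]. It holds if $\mathcal D$ is strongly $(2F+1)$-robust with respect to the designated leaders, some of which may misbehave. Otherwise the nonempty set $C=\mathcal N\setminus\bigcup_dS_d$ would contain an agent with $2F+1$ in-neighbors outside $C$. At least $F+1$ of them would lie in $\bigcup_d S_d$, a contradiction.

We next define the quantity that governs tracking. A *codebook* is a finite nonempty set of words $W\subset\mathbb R^\ell$, and its *rate* is $\ell^{-1}\log|W|$. An infinite concatenation of its words is a *code sequence* of that rate.

**Definition 2.** Let $\mathcal X$ be a nonempty, uniformly bounded family of sequences. For $b>0$, let $h_b(\mathcal X)$ be the infimum of the rates of codebooks $W\subset\mathbb R^\ell$, $\ell\ge1$, such that every length-$\ell$ segment of every member of $\mathcal X$ is within $b$ of a word of $W$ in the maximum norm. The *entropy radius* of $\mathcal X$ is

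$$\rho(\mathcal X)=\inf\{b>0:h_b(\mathcal X)=0\}.$$

For a single sequence we write $\rho(x)=\rho(\{x\})$.

The number $\sup_b h_b(\mathcal X)$ is the topological entropy of the shift on the orbit closure of $\mathcal X$ [16]. Hence $\rho=0$ means zero entropy. This is the case for:

- almost periodic sequences;
- square waves $\operatorname{sgn}\cos(\omega t+\phi)$;
- chirps $\cos p(t)$, with $p$ a real polynomial;
- bounded sequences whose increments tend to zero;
- bounded step signals whose dwell times tend to infinity.

Adding or subtracting two code sequences gives a code sequence whose rate is at most the sum of their rates, as one sees by using a common block length. So $\rho(x+x')\le\rho(x)+\rho(x')$. In particular, a zero-entropy signal plus any perturbation of amplitude $b$ has $\rho\le b$.

For lower bounds we allow much more than the filter (1). A *protocol* is any deterministic scheme, with fixed initial follower states, in which agents have unlimited memory and send arbitrary messages across one edge per step. In the *ideal setting*, $\nu=0$, $\xi_i=0$, and all behaving leaders hold a common signal $Z$ with $\sup_t|Z[t]-x_r[t]|\le\delta$. The leaders learn about the reference only through the values of $Z$ so far. If $\mathcal A=\emptyset$ and follower $i$ is at distance at least $d$ from every leader, then

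$$x_i[t]\ \text{is a function of}\ Z[0],\dots,Z[t-d].\tag{2}$$

The following lemma is all that the main proof needs from the filter.

**Lemma 1.** Let $i\in\mathcal N$, $c\in\mathbb R$ and $0\le M'\le M$. Suppose $|x_j[t]-c|\le M$ for all $j\notin\mathcal A$, and $|x_j[t]-c|\le M'$ for at least $F+1$ agents $j\in\mathcal V_i\setminus\mathcal A$. Then

$$|z_i[t]+\xi_i[t]-c|\le(1-\alpha)M+\alpha M'+\nu .$$

*Proof.* By (1), $z_i+\xi_i-c$ is the weighted mean of the retained numbers $u_j=x_i+a_{ij}-c$. Any $u_j>M+\nu$ comes from $\mathcal A$ and exceeds $u_i$. There are at most $F$ such numbers, so all are removed.

Some retained number is at most $M'+\nu$. Either $u_i$ is such a number, or at least $F+1$ such numbers lie below $u_i$ and at most $F$ of them are removed. Its weight is at least $\alpha$, which gives the upper bound. The lower bound is symmetric. ∎

### B. Insufficiency of W-MSR and the Need for Exceptional Times

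W-MSR alone fails on very simple moving references. Let $x_r[t]=(-1)^t$ in the model of [1], and consider a follower whose in-neighbors are all behaving leaders. If $x_i[t]$ has the sign of $x_r[t]$, then $x_i[t+1]$ has that sign too, while the reference changes sign. One of any two consecutive errors is therefore at least 1.

Moreover, no protocol makes the error converge to zero for all zero-entropy references. Take the ideal setting with $\delta=0$ and $\mathcal A=\emptyset$. Let $x_r[t]=0$ unless $t$ is a power of two, and at those times choose whichever of $0$ and $2$ is farther from $x_i[t]$. This is possible by (2). The reference has zero entropy, but the error is at least 1 infinitely often. We therefore measure errors by $\|\cdot\|_*$.

## III. Consensus to a Reference Trajectory in Robust Networks

### A. Consensus Tracking Without a Model

We first construct a predictor that computes $v[t]$ from $z[0],\dots,z[t-1]$. Each low-rate code sequence is represented by a gambler, who bets that $z$ will stay in a tube around that sequence. The prediction is placed where the bets balance, so the total capital cannot grow.

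Fix an enumeration $(W_m,b_m,\epsilon_m)_{m\ge1}$ of all triples consisting of a codebook with rational entries and two positive rationals. Let $\mathbb P_m$ be the law of a concatenation $c$ of independent uniform words from $W_m$, and let $\mathbb E_m$ be the corresponding expectation. Define the stake

$$s_m(u,v)=\operatorname{sgn}(u-v)\,\min\Big\{1,\frac{(|u-v|-b_m)^+}{\epsilon_m}\Big\},$$

which is continuous and piecewise linear in $v$. At each time $t\ge1$ the predictor does the following.

1. Let $I_t$ be the smallest interval containing $z[0],\dots,z[t-1]$. Form
$$K_t(m,c)=\prod_{\tau=m}^{t-1}\Big(1+\tfrac12\,s_m(c[\tau],v[\tau])\,g[\tau]\Big),$$
$$\Phi_t(v)=\sum_{m=1}^{t}2^{-m}\,\mathbb E_m\big[K_t(m,c)\,s_m(c[t],v)\big].$$
Empty products equal 1, and the expectations are finite sums.
2. Let $v[t]$ be the smallest zero of $\Phi_t$ in $I_t$. If there is none, take the right endpoint of $I_t$ when $\Phi_t>0$ on $I_t$, and the left endpoint when $\Phi_t<0$ on $I_t$.
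3. After observing $z[t]$, let $\bar z[t]$ be the point of $I_t$ nearest to it. Set $g[t]=\operatorname{sgn}(\bar z[t]-v[t])$.

**Definition 3.** In the *predictive W-MSR algorithm*, each follower $i$ computes $z_i$ by (1) and takes $v_i$ to be the output of this predictor on the input $z_i$.

The predictor does not depend on the graph, the reference, $\delta$ or $\nu$. Its key property is that its output stays, at most times, in every low-rate tube that contains its input.

**Lemma 2.** Let $z$ be any bounded input, and let $c$ be a code sequence of rate $h$. For all $b\ge0$ and $\epsilon>0$,

$$\operatorname{dens}\{t:|v[t]-c[t]|>b+\epsilon\}\le 2h+3\operatorname{dens}\{t:|z[t]-c[t]|>b\}.$$

*Proof.* Let $K_t=\sum_{m\ge1}2^{-m}\mathbb E_mK_t(m,c)$ be the total capital. Then $K_1=1$ and

$$K_{t+1}-K_t=\tfrac12\,\Phi_t(v[t])\,g[t].$$

If $\Phi_t(v[t])>0$, then $v[t]$ is the right endpoint of $I_t$, so $g[t]\le0$. Similarly, $\Phi_t(v[t])<0$ implies $g[t]\ge0$. Hence $K_t\le1$ for all $t$.

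Round the words of the codebook of $c$ to rational words within $\epsilon/6$. This turns $c$ into a code sequence $c'$ from a codebook $W\subset\mathbb Q^\ell$ of rate at most $h$. Choose $m$ such that

$$W_m=W,\qquad b+\epsilon/3\le b_m\le b+\epsilon/2,\qquad\epsilon_m\le\epsilon/3 .$$

Under $\mathbb P_m$, the first $T$ entries agree with those of $c'$ with probability at least $2^{-h(T+\ell)}$. All capitals are positive, so

$$\log K_T(m,c')\le m+h(T+\ell).\tag{3}$$

Define

$$O=\{t\ge m:|\bar z[t]-c'[t]|>b_m\},\qquad B=\{t\ge m:|v[t]-c'[t]|\ge b_m+\epsilon_m\}.$$

Every factor of $K_T(m,c')$ is at least $1/2$. Suppose $t\ge m$, $t\notin O$, and the stake at time $t$ is nonzero. Then $\bar z[t]$ is within $b_m$ of $c'[t]$ and $v[t]$ is not, so $g[t]$ has the sign of the stake. The factor is thus at least 1 outside $O$, and it equals $3/2$ on $B\setminus O$. Dividing (3) by $T$ and letting $T\to\infty$ gives

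$$\log(3/2)\,\operatorname{dens}(B\setminus O)\le h+\operatorname{dens}O .$$

Since $\log(3/2)>1/2$, we get $\operatorname{dens}B\le2h+3\operatorname{dens}O$.

Finally, $|z[t]-\bar z[t]|$ is the increase in length from $I_t$ to $I_{t+1}$. It tends to zero because $z$ is bounded. So all but finitely many $t\in O$ satisfy $|z[t]-c[t]|>b$. Also, every $t\ge m$ with $|v[t]-c[t]|>b+\epsilon$ lies in $B$. ∎

Lemma 2 holds for each individual bounded input. It therefore applies when the input depends on earlier predictions through the network and the adversary, once boundedness is known.

**Lemma 3.** Suppose the depth $D$ is finite, and $x_r$ and all $\xi_i$ are bounded. Under the predictive W-MSR algorithm, $x_i$ and $z_i$ are bounded for all $i\in\mathcal N$.

*Proof.* Let $\Xi$ bound all $|\xi_i[t]|$. For a number $M$, put $M_0=M/2$ and

$$M_d=(1-\alpha)M+\alpha M_{d-1}+\nu+2\Xi .$$

Then $M-M_d=\alpha^dM/2-(\nu+2\Xi)\sum_{j=0}^{d-1}\alpha^j$. For large $M$ we thus have $M_0\le M_1\le\dots\le M_D\le M$, and $M_0$ bounds the leaders' states and the followers' initial states.

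We show by induction on $t$ that $|x_i[t]|\le M_d$ for all $d\le D$ and $i\in S_d$. Assume this up to time $t$. A follower $i\in S_d$ has $F+1$ in-neighbors in $S_{d-1}$. Lemma 1 with $c=0$ gives $|z_i[\tau]|\le M_d-\Xi$ for all $\tau\le t$. Since $v_i[t+1]$ lies in the convex hull of these values, $|x_i[t+1]|\le M_d$. ∎

**Theorem 1.** Consider a network of finite depth $D$ with an $F$-local set of misbehaving agents, in which the normal followers apply the predictive W-MSR algorithm. Let $x_r$ be any bounded sequence, and let each $\xi_i$ be bounded with $\rho(\xi_i)=0$. Then, for all initial states and all adversarial behaviors, the normal states are bounded and

$$\|x_i-x_r\|_*\le 2\rho(x_r)+\delta+\nu\sum_{d=1}^{D}\alpha^{-d}\qquad\forall i\in\mathcal N .$$

In particular, if $x_r$ has zero entropy and $\delta=\nu=0$, then the time average of $|x_i-x_r|$ tends to zero.

*Proof.* Boundedness is Lemma 3. Fix $b>\rho(x_r)$. For each $\eta>0$, choose a code sequence $c^\eta$ of rate at most $\eta$ with $|c^\eta[t]-x_r[t]|\le b$ for all $t$. Say that a statement depending on $t$ and $\eta$ holds *at most times* if the upper density of the times where it fails tends to zero as $\eta\to0$. Finitely many such statements hold simultaneously at most times.

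For $j\notin\mathcal A$, let $E_j$ be the infimum of the numbers $E$ such that $|x_j-c^\eta|\le E$ at most times. It is finite by Lemma 3, and $E_j\le b+\delta$ for leaders. Put

$$M_d=\max\big(\{b+\delta\}\cup\{E_j:j\in S_d\}\big),\qquad M=M_D .$$

Fix $1\le d\le D$, a follower $i\in S_d$, and $\epsilon>0$. Write $Q=(1-\alpha)M+\alpha M_{d-1}+\nu$. At most times, every agent outside $\mathcal A$ is within $M+\epsilon$ of $c^\eta$, and every agent of $S_{d-1}$ is within $M_{d-1}+\epsilon$ of it. By Lemma 1,

$$|z_i+\xi_i-c^\eta|\le Q+\epsilon\quad\text{at most times.}$$

Since $\rho(\xi_i)=0$, there is a code sequence $c_i^\eta$ of rate at most $\eta$ that is always within $\epsilon$ of $\xi_i$. The difference $c^\eta-c_i^\eta$ is a code sequence of rate at most $2\eta$, and $z_i$ is within $Q+2\epsilon$ of it at most times. By Lemma 2, $v_i$ is within $Q+3\epsilon$ of it at most times. Hence $|x_i-c^\eta|\le Q+4\epsilon$ at most times.

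As $\epsilon$ was arbitrary, $E_i\le Q$. Also $b+\delta\le Q$, so $M_d\le Q$. Equivalently,

$$M-M_d\ge\alpha(M-M_{d-1})-\nu .$$

We iterate this from $d=1$ to $d=D$, where the left side is zero. Since $M_0=b+\delta$, the result is

$$M\le b+\delta+\nu\sum_{d=1}^D\alpha^{-d}.$$

For any $\epsilon>0$, the set $\{t:|x_i[t]-x_r[t]|>M+b+\epsilon\}$ is contained in $\{t:|x_i[t]-c^\eta[t]|>M+\epsilon\}$ for every $\eta$. It therefore has density zero. Letting $\epsilon\to0$ and $b\to\rho(x_r)$ completes the proof. ∎

The graph condition cannot be weakened for this algorithm or for W-MSR. Suppose the depth is infinite, $\nu=0$ and $\xi_i=0$. Let the followers outside $\bigcup_dS_d$ start at a common value, and let the misbehaving agents hold that value. Each of these followers sees at most $F$ different values, removes them all, and never moves.

The factor 2 cannot be improved either.

**Theorem 2.** Consider any network in the ideal setting with $\mathcal A=\emptyset$ and $\delta=0$. For every protocol, every follower $i$ and every $\kappa\in[0,2)$, there is a reference with values in $\{0,2\}$ such that $\|x_i-x_r\|_*>\kappa\,\rho(x_r)$.

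*Proof.* Suppose not. Every such reference has $\rho\le1$, so it is tracked with $\|x_i-x_r\|_*\le\kappa$. Put $\theta=1-\kappa/2$, and call a time with $x_r[t]=2$ a spike. Using (2), we build a reference in stages $k=1,2,\dots$. During stage $k$, time $t$ is a spike exactly when $x_i[t]<\theta$ and none of the previous $k$ times is a spike.

Suppose stage $k$ were continued forever. Each of its spikes causes an error above $2-\theta>\kappa$, so the spikes would have density zero. Each time in this stage with $x_i[t]<\theta$ is a spike or follows one within $k$ steps, so these times would also have density zero. At all other times in the stage, $x_r[t]=0$ and $x_i[t]\ge\theta$. We can therefore end stage $k$ at a time $T_k>T_{k-1}$ by which at least half of all errors so far are at least $\theta$.

The reference built from all the stages has $\|x_i-x_r\|_*\ge\theta>0$. For every $k$, each of its length-$\ell$ segments contains at most $T_k+1+\ell/k$ spikes. It thus has $2^{o(\ell)}$ distinct segments of length $\ell$, so $\rho(x_r)=0$. This is a contradiction. ∎

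### B. Consensus Tracking With a Model

Now suppose the designer knows that $x_r$ belongs to a family $\mathcal X$. Throughout the rest of the paper, $\mathcal X$ is nonempty, compact in the product topology, and invariant under deletion of the first entry. Such a family is uniformly bounded. An example is the set of output sequences of a continuous system on a compact state space with a continuous output map.

**Theorem 3.** Let $\mathcal X$ be compact and shift-invariant, let $\delta>0$, and let $0\le b<\rho(\mathcal X)-2\delta$. There is a distance $d_0=d_0(\mathcal X,\delta,b)$ with the following property. Take any network in the ideal setting with $\mathcal A=\emptyset$, any protocol, and any follower $i$ at distance at least $d_0$ from every leader. Then $\|x_i-x_r\|_*>b$ for some $x_r\in\mathcal X$ and some leader signal $Z$ within $\delta$ of $x_r$.

*Proof.* Let $\mathcal Z$ be the set of sequences with values in $\delta\mathbb Z$ that are uniformly within $\delta$ of a member of $\mathcal X$. It is compact and shift-invariant, with values in a finite alphabet $\Sigma$. Choose $\beta$ with $b+\delta<\beta<\rho(\mathcal X)-\delta$.

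Suppose no $d_0$ exists. By (2), for every $d$ there is a rule computing $x[t]$ from $Z[0],\dots,Z[t-d]$ such that

$$\operatorname{dens}\{t:|x[t]-Z[t]|>\beta\}=0\qquad\forall Z\in\mathcal Z .\tag{4}$$

We will deduce that $h_\beta(\mathcal Z)=0$. Every member of $\mathcal X$ is within $\delta$ of a member of $\mathcal Z$, so this gives $\rho(\mathcal X)\le\beta+\delta$, a contradiction. Fix $\eta>0$.

*Step 1: Delayed estimates carry little information.* Let $Z$ be distributed according to a shift-invariant probability measure $\mu$ on $\mathcal Z$. Let $H_d$ be the Shannon entropy of $d$ consecutive symbols. By stationarity, the increments $H_{d+1}-H_d$ decrease to a limit $\bar H$, and $H_d/d\to\bar H$.

Use the rule with delay $d$, and put

$$U=(Z[t+1],\dots,Z[t+d]),\qquad V=(x[t+1],\dots,x[t+d]).$$

The block $V$ is a function of $Z[0],\dots,Z[t]$. Hence the mutual information satisfies

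$$I(U;V)\le H_d+H_{t+1}-H_{t+d+1}\le H_d-d\bar H=o(d),\tag{5}$$

uniformly in $t$. By (4) and bounded convergence, the time average of $\Pr(|x[t]-Z[t]|>\beta)$ tends to zero. So for each $d$ we can choose $t$ with $\Pr(\|U-V\|_\infty>\beta)\le\eta$.

*Step 2: A low-rate codebook for $\mu$.* Let $\lambda(u,v)=p(u,v)/(p(u)p(v))$, where $p$ denotes the joint and marginal laws of $U$ and $V$. Since $\lambda\log(1/\lambda)\le1$, the negative part of $\log\lambda(U,V)$ has mean at most 1. Its positive part thus has mean at most $I(U;V)+1$. By (5) and Markov's inequality, $\Pr(\lambda(U,V)>2^{\eta d/2})\le\eta$ for large $d$.

Call $(u,v)$ good if $\|u-v\|_\infty\le\beta$ and $\lambda(u,v)\le2^{\eta d/2}$. Let $q(u)$ be the probability of a good pair given $U=u$. Then $\mathbb E[1-q(U)]\le2\eta$, so $\Pr(q(U)<1/2)\le4\eta$. Good pairs satisfy $p(v)\ge2^{-\eta d/2}p(v\mid u)$. Hence a word drawn from the marginal law of $V$ is within $\beta$ of $u$ with probability at least $2^{-\eta d/2}q(u)$.

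Draw $\lfloor2^{\eta d}\rfloor$ such words, independently of each other and of $U$. Call a block *uncovered* if no drawn word is within $\beta$ of it. The probability that $U$ is uncovered is at most

$$4\eta+\exp\big(-\tfrac12\lfloor2^{\eta d}\rfloor\,2^{-\eta d/2}\big),$$

which is below $5\eta$ for large $d$. By stationarity, there are thus $d\ge1/\eta$ and a codebook in $\mathbb R^d$ of rate at most $\eta$ such that

$$\mu\{Z:(Z[0],\dots,Z[d-1])\text{ is uncovered}\}<5\eta .\tag{6}$$

*Step 3: One codebook for all of $\mathcal Z$.* The event in (6) depends on finitely many symbols. For a fixed codebook, (6) therefore defines a weakly open set of probability measures on $\mathcal Z$. The invariant measures form a compact set, so finitely many of these open sets cover them. Let $d_1,\dots,d_J$ be the corresponding block lengths.

For all large $\ell$ and every $Z\in\mathcal Z$, the empirical measure of the first $\ell$ shifts of $Z$ lies in one of these open sets. Otherwise, a limit of such measures as $\ell\to\infty$ would be an invariant measure outside their union.

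Take $\ell$ large and divisible by every $d_j$, and let $Z\in\mathcal Z$. For some $j$, fewer than $5\eta\ell$ of the length-$d_j$ blocks starting in $[0,\ell)$ are uncovered by the $j$th codebook. So for some residue $a\in[0,d_j)$, fewer than $5\eta\ell/d_j$ of the blocks starting at $a,a+d_j,\dots,a+\ell-d_j$ are uncovered.

We describe $Z[0],\dots,Z[\ell-1]$ to accuracy $\beta$ by listing:

- the numbers $j$ and $a$, and the first $a$ symbols;
- which of these $\ell/d_j$ blocks are uncovered;
- a word for each covered block, and the symbols of each uncovered block.

The number of descriptions is at most

$$\sum_{j=1}^J d_j\,|\Sigma|^{d_j}\,2^{\ell/d_j}\,2^{\eta\ell}\,|\Sigma|^{5\eta\ell}.$$

By shift invariance they cover all length-$\ell$ segments of members of $\mathcal Z$. Letting $\ell\to\infty$ gives $h_\beta(\mathcal Z)\le2\eta+5\eta\log|\Sigma|$. Since $\eta$ was arbitrary, $h_\beta(\mathcal Z)=0$. ∎

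The bound in Theorem 3 is tight up to the terms in $\delta$, even under attack.

**Theorem 4.** For every $b>\rho(\mathcal X)$ and $D\ge1$, there is a protocol with relayed messages that has the following property. In the ideal setting, on every network of depth at most $D$ with an $F$-local set of misbehaving agents, it achieves $\|x_i-x_r\|_*\le b+2\delta$ for all $x_r\in\mathcal X$ and $i\in\mathcal N$.

*Proof.* The leaders send the pairs $(\tau,Z[\tau])$. A follower accepts and forwards a pair once $F+1$ in-neighbors have sent it. By induction only correct pairs are accepted, and agents in $S_d$ know $Z[\tau]$ by time $\tau+d$.

Let $\mathbb P=\sum_m2^{-m}\mathbb P_m$. At time $t$, a follower restricts $\mathbb P$ to the sequences $c$ with $|c[\tau]-Z[\tau]|\le b+\delta$ for all nonnegative $\tau\in\{t-D,t-2D,\dots\}$. It sets $x_i[t]$ to a median of $c[t]$ under this restriction.

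For any $\eta>0$, some rational codebook $W_m\subset\mathbb Q^\ell$ of rate at most $\eta$ has a code sequence that is always within $b+\delta$ of $Z$. Constraints from times before $T$ therefore leave a mass of at least $2^{-m-\eta(T+\ell)}$. In particular, the median is defined.

Whenever $|x_i[t]-Z[t]|>b+\delta$, the constraint from time $t$ removes at least half of the remaining mass. Each residue class modulo $D$ thus contains at most $m+\eta(T+\ell)$ such times before $T$. Their upper density is at most $D\eta$, and hence zero. Finally, $|Z-x_r|\le\delta$. ∎

## IV. Application to Circulant Graphs

Fix $k\ge2F+1$, and for $n>k$ consider $C_n(1,\dots,k)$ with $2F+1$ consecutive designated leaders. By [1, Theorem 3], this digraph is strongly $(2F+1)$-robust with respect to them. Its depth is thus at most $n$ for every $F$-local set. When $\mathcal A=\emptyset$, it has a follower at distance at least $(n-2F-1)/k$ from every leader.

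Let $e_n(\mathcal X,\delta)$ be the infimum, over all protocols for this digraph in the ideal setting, of the worst-case value of $\|x_i-x_r\|_*$. The worst case is over $x_r\in\mathcal X$, leader signals, $F$-local adversaries and normal followers. Theorems 3 and 4 give the following.

**Corollary 1.** For every compact shift-invariant family $\mathcal X$ and every $\delta>0$,

$$\rho(\mathcal X)-2\delta\le\liminf_{n\to\infty}e_n(\mathcal X,\delta)\le\sup_n e_n(\mathcal X,\delta)\le\rho(\mathcal X)+2\delta .$$

Hence $\sup_n e_n(\mathcal X,\delta)\to0$ as $\delta\to0$ if and only if $\mathcal X$ has zero topological entropy.

In the zero-entropy case, Theorem 1 shows that neither the model nor the relayed messages are needed.

For autonomous continuous reference dynamics of the form used in [1], the criterion is explicit. A continuous self-map of a compact interval has zero topological entropy if and only if the least period of each of its periodic orbits is a power of two [17], [18].

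**Corollary 2.** Let $x_r[t+1]=f_r(x_r[t])$, where $f_r$ is a continuous self-map of a compact interval. Consider the digraphs above in the ideal setting.

1. If every least period of $f_r$ is a power of two, then the predictive W-MSR algorithm achieves $\|x_i-x_r\|_*\le\delta$ for every $n$, every $x_r[0]$, every $F$-local adversary and every normal follower. It does so without knowing $f_r$.
2. Otherwise there is $\gamma>0$, depending only on $f_r$, such that for every $\delta>0$ and all sufficiently large $n$, every protocol has worst-case error above $\gamma$. This holds even if $f_r$ is known and no agent misbehaves.

*Proof.* The orbits of $f_r$ form a compact shift-invariant family $\mathcal X$ with the same topological entropy as $f_r$. In the first case $\rho(\mathcal X)=0$, and Theorem 1 applies. In the second case, apply Theorem 3 with $b=\gamma=\rho(\mathcal X)/2$ and leader accuracy $\min\{\delta,\rho(\mathcal X)/5\}$. ∎

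As an example, take the tent map $f_r(x)=1-|2x-1|$ on $[0,1]$. Its $j$th iterate maps both $[0,2^{-j}]$ and $[1-2^{-j},1]$ onto $[0,1]$. Orbits can therefore visit these two intervals in any order at times $0,j,2j,\dots$. This gives $h_b\ge1/j$ whenever $2b<1-2^{1-j}$, so $\rho=1/2$. For small $\delta>0$ and large $n$, the best possible protocol does essentially no better than holding every follower at $1/2$.

## V. Conclusion

Outside a set of times of density zero, the tracking error for bounded references in large networks is governed by the entropy radius. With exact measurements, and up to the leaders' inaccuracy, the optimal error of deterministic protocols on large circulant graphs is $\rho$ for a known compact shift-invariant family. Without a model the best factor is 2, and W-MSR followed by a predictor attains it on every network of finite depth.

These results identify what is achievable, and several practical questions remain. We give no convergence rate, the predictor's memory and computation grow with time, and the coefficient of $\nu$ in Theorem 1 is not claimed to be optimal. Unbounded references and time-varying graphs are not covered.
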